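\documentclass[pra,10pt,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bbm}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\hr}{{\triangleright}}
\newcommand{\hl}{{\triangleleft}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{The computational cost of reconstructing matrix product states from their marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local marginals can certify a many-body state, but the state must first be found. We determine the worst-case cost of finding it for matrix product states. Consider a state of fixed bond dimension $D$ on $N$ sites of fixed, sufficiently large dimension. Suppose it is the unique ground state of a frustration-free nearest-neighbour Hamiltonian with gap at least $N^{-6}$, so that its two-site marginals certify it. Dynamic programming reconstructs the state from these marginals in time $N^{O(D^2)}$. We prove that, under the randomized exponential time hypothesis, time $N^{\Omega(D^2)}$ is necessary. The lower bound persists when the algorithm is also given the Hamiltonian and essentially exact marginals on any $N^{0.49}$ sites, adjacent or not. Under this hypothesis, then, no method based on marginals, including singular value thresholding, matches the efficiency of tomography with unitary control on all such states. The exponent of dynamic programming for energy minimization over matrix product states is also optimal up to a constant factor.
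\end{abstract}

\maketitle

\section{Introduction}

Cramer \emph{et al.}~\cite{Cramer} gave two ways to perform tomography on a matrix product state (MPS). The first disentangles the chain by unitary operations, at a cost polynomial in the length $N$ and the bond dimension $D$. The second needs only local marginals, and has been used in ion traps \cite{Lanyon}. It searches for an MPS that fits the marginals by a variant of singular value thresholding (MPS-SVT), and then certifies the result with a local Hamiltonian.

The certificate is rigorous, but the search came without a convergence proof. Numerically it did well even on critical ground states and W states. Linear algebra provably suffices under an invertibility condition on the marginals \cite{Baumgratz}. This leaves a basic question. If an MPS can be certified from its marginals, can it be found from them about as quickly as with unitary control?

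Two lines of earlier work come close. Finding an MPS ground state from its \emph{Hamiltonian} is hard when $D$ grows polynomially with $N$ \cite{SCV}, while for fixed $D$ dynamic programming takes polynomial time, of degree growing like $D^2$ \cite{SC,AAI}. That hardness result does not settle our question, since marginals contain information about the solution which the Hamiltonian need not disclose. Separately, deciding whether marginals are consistent is QMA-complete \cite{Liu,BG}. The states used there are not restricted in entanglement.

Here we answer the question negatively, under a standard complexity assumption, and identify the correct exponent. The obstruction already occurs at bond dimensions independent of $N$, the regime for which MPS tomography was designed.

\section{Results}

\subsection{The optimal exponent}

Call a state $\ket\psi$ on $N$ sites of dimension $d$ a \emph{certifiable $D$-state} if its Schmidt rank across every cut of the chain is at most $D$, and it is the unique zero-energy state of a Hamiltonian
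\begin{equation}
H=\sum_i h_i,\qquad 0\le h_i\le\id,
\end{equation}
with gap $\Delta\ge N^{-6}$, where $h_i$ acts on sites $i,i+1$. If the nearest-neighbour marginals of any state $\varrho$ are within $\epsilon$ of those of $\psi$ in trace norm, the witness bound of Ref.~\cite{Cramer} gives
\begin{equation}\label{witness}
\bra\psi\varrho\ket\psi\ge1-\tr[H\varrho]/\Delta\ge1-N^7\epsilon .
\end{equation}
The number of measurements needed is thus a polynomial in $N$ that does not depend on $D$.

For the lower bound we allow far more data. An algorithm has \emph{full marginal access} if it may request $H$, and the reduced state of $\psi$ on any set of at most $N^{0.49}$ sites, to any number $\beta$ of bits. A request costs time $\beta$, and reduced states are returned as matrix product operators. The algorithm \emph{reconstructs} $\psi$ if, with probability at least $2/3$, it outputs an MPS of any bond dimension having fidelity at least $1/2$ with $\psi$.

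The randomized exponential time hypothesis (ETH) \cite{IP} says that, for some $\gamma>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\gamma n})$.

\begin{theorem}\label{main}
There are absolute constants $d,D_0,C$ and $c>0$ such that the following hold for sites of dimension $d$.

(a) For every fixed $D$, time $O(N^{CD^2})$ suffices to compute an MPS with fidelity at least $1-3/N$ to a certifiable $D$-state, given only its nearest-neighbour marginals to accuracy $N^{-8}$.

(b) Assume ETH, and fix any $D\ge D_0$. No randomized algorithm with full marginal access reconstructs all certifiable $D$-states in time $O(N^{cD^2})$.

(c) Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm reconstructs all certifiable $D$-states, for all $D$, in time polynomial in $N$ and $D$.
\end{theorem}

Part (a) is a direct adaptation of Refs.~\cite{SC,AAI}. Parts (b) and (c) follow from an unconditional construction.

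\begin{theorem}\label{red}
Take $D\ge D_0$ and a 3-SAT formula with $n$ variables, $m$ clauses and exactly one satisfying assignment $w^*$. A randomized procedure specifies, with probability at least $15/16$, a certifiable $D$-state $\psi$ on
\begin{equation}
N=\big(Dmn\,2^{n/D^2}\big)^{O(1)}
\end{equation}
sites, with the following properties. Each request allowed by full marginal access can be answered in time $\mathrm{poly}(N,\beta)$ without knowing $w^*$. The assignment $w^*$ can be read efficiently from any standard basis string in the support of $\psi$. All exponents are absolute constants.
\end{theorem}

\subsection{Outline of the construction}

The state is a history state \cite{Kitaev} of a computation that checks a stored assignment. Local terms can enforce a history state even when its marginals reveal nothing about the input. This idea comes from work on zero-knowledge proofs \cite{GSY,BG}. The difficulty is to achieve it with bond dimension $D$ for an assignment of $\Theta(D^2\log N)$ bits, since every trip across a cut adds to the bond dimension.

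We store many copies of the assignment along the chain. A register of dimension $Q=\Theta(D)$ compares neighbouring copies, and checks each clause on a few copies reserved for it. It crosses each cut only a bounded number of times.

For each test the register is maximally entangled with a stationary partner, which we call the anchor. This has two effects. First, the pair can hold a $Q\times Q$ unitary, with $\Theta(D^2)$ real parameters, at Schmidt rank $Q$. At inverse polynomial precision this is room for the whole assignment. Second, any unitary on the register is equivalent to one on the anchor. We keep the anchor in a code of large distance and bounded bond dimension per qubit, where the unitary is invisible to small sets of sites.

\subsection{An illustrative example}

Let $\ket{P_a}$ be the uniform superposition of all bit strings of a given length with parity $a$. The two states $\ket{P_0},\ket{P_1}$ span the space defined by $X_iX_{i+1}=1$. They differ by a bit flip that can be placed anywhere, so their proper marginals agree. Up to a change of basis, this is the GHZ ambiguity noted in Ref.~\cite{Cramer}.

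Now carry a qubit along the string and apply a controlled-NOT to it from each site. It receives $X^a$, and the string is left unchanged. If the carried qubit is half of a Bell pair, one cannot learn $a$ without either the other half or the whole string. Nevertheless, a later Bell test checks the value. Products of noncommuting operations of this kind check nonlinear conditions.

\section{Discussion}

Assuming ETH, no implementation of MPS-SVT can reconstruct all certifiable $D$-states in time $f(D)N^{o(D^2)}$, for any function $f$. This holds for every choice of step sizes, starting point and eigensolver, and equally for every other method that sees only marginals. The first scheme of Ref.~\cite{Cramer} handles the same states in time polynomial in $N$ and $D$.

The result also applies outside tomography. An MPS with energy at most $N^{-6}/2$ reconstructs $\psi$. So under ETH, minimizing a nearest-neighbour energy over MPS of bond dimension $D$ to this accuracy requires time $N^{\Omega(D^2)}$. This is so even when the ground state is unique, frustration free and exactly of that bond dimension. For a constant gap, in contrast, the ground state can be approximated in polynomial time \cite{LVV}.

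These are worst-case statements, and $d$ is a large constant. Splitting the sites gives the same result for qubits with marginals on a constant number of neighbours. We claim no hardness for well-conditioned injective states or for constant gaps. The restriction to marginals is essential: a few long string operators reveal $w^*$. Measurements that are unnecessary for certifying a state can therefore be decisive for the time needed to find it.

\section{Methods}

We prove Theorem~\ref{red} first. Fix the formula and an integer $r\ge3$, to be chosen in Sec.~\ref{bond}. Put
\begin{equation}
\begin{gathered}
Q=2^r,\qquad M=\tbinom{Q/2}{2},\qquad p=\lceil(2n+4)/M\rceil,\\
s=4^{-p}Q^{-9},\qquad \kappa=(2^pQmn)^{C_1},
\end{gathered}
\end{equation}
where $C_1$ is a sufficiently large absolute integer. Implied constants in the construction are absolute.

\subsection{Tests on an entangled register}

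For unitaries on $r$ qubits let
\begin{equation}
\delta(A,B)=\sqrt{1-|\tr(A^\dagger B)/Q|^2}.
\end{equation}
This is the trace distance between the results of applying $A$ and $B$ to half of a maximally entangled state. It obeys the triangle inequality and is invariant under left and right multiplication.

We store strings $w^1,\dots,w^{10m}\in\{0,1\}^n$. A \emph{program} is a product of fixed unitaries and factors $W^a$. Here $a$ is a stored bit and $W=VX_1V^\dagger$, with $X_1$ the flip of the first qubit. We use two kinds of program.

\emph{Equality programs.} These are a unitary form of quantum fingerprinting \cite{BCWW}. Let $J_1,\dots,J_M$ be the matrices $\ket j\bra k-\ket k\bra j$, $j<k$, of size $Q/2$. Set $\theta_0=1/(2M^2)$ and
\begin{equation}
F(\theta)=\prod_{e=1}^Me^{\theta_eJ_e},\qquad
W(\theta)=\begin{pmatrix}0&F(\theta)\\F(\theta)^T&0\end{pmatrix},
\end{equation}
where each $\theta_e$ lies in $2^{-p}\theta_0\{0,\dots,2^p-1\}$. Then $W=VX_1V^\dagger$ with $V=\id\oplus F^T$. Draw $W_1,\dots,W_n$ independently and uniformly from these $2^{pM}$ matrices, and put $U(w)=W_n^{w_n}\cdots W_1^{w_1}$. For each $i<10m$ we include the program $U(w^{i+1})^{-1}U(w^i)$.

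\emph{Clause programs.} We use Barrington's commutator construction \cite{Barrington}. Let $R$ be a real reflection of the first qubit such that $X_1R$ is the plane rotation by $\pi/8$. Let the bits $x,y,z$ indicate that the three literals of a clause are false. The program is
\begin{equation}\label{clause}
(X_1^xR^y)^2\,X_1^z\,(R^yX_1^x)^2\,X_1^z .
\end{equation}
Each clause is assigned ten consecutive strings of its own, and the $j$th factor to be applied takes its bit from the $j$th of them. Negating a bit only adds a fixed unitary.

\begin{lemma}\label{tests}
With probability at least $15/16$ the following holds. If all strings equal $w^*$, every program equals $\id$. For any other strings, each program $\Pi$ has $\delta(\Pi,\id)=0$ or $\delta(\Pi,\id)^2\ge s$, and the latter occurs at least once.
\end{lemma}

\pf On $[0,\theta_0]^M$ we have $\|\partial_eF-J_e\|\le M\theta_0$. Integrating along a segment and using $\|\sum_e t_eJ_e\|\ge\|t\|_\infty$ gives
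\begin{equation}
\tfrac12\|\theta-\theta'\|_\infty\le\|F(\theta)-F(\theta')\|\le\tfrac12 .
\end{equation}
The upper bound makes $\tr F^TF'$ positive. For distinct grid points, therefore,
\begin{equation}
\delta(W,W')^2\ge\frac{\|F-F'\|_2^2}{Q}\ge\frac{4^{-p}}{16M^4Q}>4s .
\end{equation}
So at most one member of the family is at distance less than $\sqrt s$ from any given unitary. If $w_j\ne w'_j$, then $W_j$ occurs exactly once in $U(w')^{-1}U(w)$. Conditioning on the other $W_i$, this product is at distance less than $\sqrt s$ from $\id$ with probability at most $2^{-pM}$. A union bound over the $4^n$ pairs gives $1/16$.

A clause program always lies in the dihedral group generated by $X_1$ and $R$. Its distance from $\id$ is thus zero or at least $\sin(\pi/8)$. If the strings agree, (\ref{clause}) equals $\id$ unless $x=y=z=1$. In that case it is the rotation by $\pi/2$, which is traceless. Uniqueness of $w^*$ completes the proof. \epf

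From now on we assume the conclusion of Lemma~\ref{tests}.

\subsection{The verification circuit}

\emph{Layout.} Each site has one \emph{stationary} qubit. The chain is divided into stretches of $\kappa^2$ sites. There are $10m$ blocks. Each consists of $r$ \emph{code stretches}, forming its anchor, followed by $n$ \emph{parity stretches}. A blank stretch precedes each of these, and one more ends the chain. The length is
\begin{equation}
N_0=\big(20m(n+r)+1\big)\kappa^2 .
\end{equation}
In a \emph{standard input}, parity stretch $j$ of block $i$ holds $\ket{P_{w^i_j}}$ and all other qubits are zero.

A cart carries a \emph{queue} of $r$ qubits and a \emph{pocket} of two. It follows a fixed route $(x_\tau)$, moving one site per round. In round $\tau$ it applies a gate $G_\tau$ to the pocket, the stationary qubit at $x_\tau$, and queue qubit number $\tau\bmod r$. A round may also contain a bounded number of \emph{checks}. A check is a projector on nearby qubits which should annihilate the state just before the gate. Checks after the gate are included by conjugation.

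Using the pocket, the cart can apply a gate to any two queue qubits in $O(r)$ rounds. Our fixed unitaries are explicit products of two-level operations, so they have explicit circuits of size $Q^{O(1)}$ \cite{Barenco}. Half a blank stretch is long enough to run them. To apply $X_1^a$, the cart takes the first queue qubit into its pocket and crosses the parity stretch holding $a$, applying a controlled-NOT from each site. We call this a \emph{read}.

\emph{Anchors.} Divide a code stretch into $\kappa$ groups of $\kappa$ sites and define $\ket{\bar a}=\ket{P_a}^{\otimes\kappa}$. This is Shor's code \cite{Shor}. The parity of any one group is a logical $Z$, and one flip in every group is a logical $X$. Both can be chosen to avoid any given set of fewer than $\kappa$ sites. Hence every logical unitary on an anchor can be implemented outside such a set.

The cart prepares $\sum_a\ket a\ket{\bar a}/\sqrt2$ in one rightward pass. It sets the first pocket qubit to $\ket+$. At each of the first $\kappa-1$ sites of a group, it sets the stationary qubit to $\ket+$ and adds it to the second pocket qubit. At the last site it swaps the second pocket qubit with the stationary qubit, and adds the first pocket qubit to the stationary one. After the stretch it moves the first pocket qubit into the queue. Doing this $r$ times gives a maximally entangled state $\ket{\bar\Phi}$ of queue and anchor.

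\emph{Tests.} Each program is tested as follows.

(i) The cart starts in the middle of the first blank stretch of the first block involved. It moves right and prepares $\bar\Phi$ with that block's anchor.

(ii) It continues to the middle of the blank stretch after the last block involved, turns, and comes back, applying the program to the queue on the way. All reads occur on the outward trip, except that an equality program reads $w^{i+1}$ on the return trip.

(iii) It undoes the preparation while moving left. It checks that each qubit of the anchor returns to zero, and that the pocket does so after each code stretch. It then goes back to its starting point.

If the program evaluates to $\Pi$, all checks in (iii) are passed with amplitude $\tr\Pi/Q$. When $\delta(\Pi,\id)=0$, the cart and anchor end in the zero state.

\emph{Route.} The cart first travels the whole chain and back with $G_\tau=\id$. It checks $X_xX_{x+1}=1$ inside the parity stretches, and checks that all other stationary qubits are zero. It then performs the tests in order of their starting points, moving right between them when necessary. Every site is visited $O(1)$ times, and successive turns are at least $\kappa^2$ rounds apart.

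\subsection{The witness Hamiltonian}\label{ham}

To keep the site dimension independent of $r$, we spread the cart along the route. We move it by a variant of the one-dimensional clock of Ref.~\cite{AGIK}.

Write the route as $x_0,\dots,x_P$, with rounds $\tau=r,\dots,P-2$, adding two idle steps at the end. For each $\tau$ place a \emph{cell} at site $x_\tau$. A cell holds one of the symbols $\bullet,\mathsf a,\mathsf a',\hr,\hl,\mathsf b,\circ$. Every cell but cell $0$ also holds two qubits, its \emph{content}. Each site has $O(1)$ cells.

Read in route order, the symbols are \emph{legal} if they spell
\begin{equation}
\bullet^i\,\alpha^j\,\eta\,\mathsf b^k\,{\circ}^l,\qquad i,l\ge1,\quad j,k\ge0.
\end{equation}
Here $\eta\in\{\hr,\hl\}$ is the head, and $\alpha=\mathsf a'$ if $i=1$, while $\alpha=\mathsf a$ otherwise. Position-dependent projectors on pairs of consecutive cells penalize exactly the illegal words. The moves are
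\begin{equation}
\begin{aligned}
&\text{1.}\quad \hr\,\mathsf b\to\alpha\,\hr,
&&\text{2.}\quad \hr\,{\circ}\,{\circ}\to\alpha\,\hl\,{\circ},\\
&\text{3.}\quad \alpha\,\hl\to\hl\,\mathsf b,
&&\text{4.}\quad {\bullet}\,\hl\,\mathsf b\to{\bullet}\,{\bullet}\,\hr .
\end{aligned}
\end{equation}
In moves 1--3 the preceding cell is included as a control, since it and the position determine $\alpha$. Moves 1 and 3 swap the contents of the two cells shown. Move 2, on cells $\tau,\tau+1,\tau+2$, applies $G_\tau$ and then swaps the last two contents. The gate finds its queue qubit in cell $\tau$ and the pocket in cell $\tau+1$. We put $G_\tau=\id$ for $\tau<r$.

Define $\lambda=j+k+1$ if $\eta=\hr$, and $\lambda=j+k$ if $\eta=\hl$. The moves and their inverses preserve legality and $\lambda$. For each $\lambda\ge1$, the legal words form a single path of length $O(N_0\lambda)$ starting at $\bullet\,\hr\,\mathsf b^{\lambda-1}{\circ}\cdots{\circ}$. For $\lambda=r$ this path runs the cart. In each round the head brings the rearmost queue qubit to the front, applies the gate, and carries an empty content back to the rear.

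The Hamiltonian contains the legality penalties and three further kinds of projector.

(i) For each move from a pattern $\mu$ to a pattern $\mu'$ with unitary $G$, it contains
\begin{equation}
\tfrac12\big(\ket\mu\bra\mu+\ket{\mu'}\bra{\mu'}-\ket{\mu'}\bra\mu\otimes G-\ket\mu\bra{\mu'}\otimes G^\dagger\big).
\end{equation}

(ii) It penalizes the pattern $\bullet\,\hl\,\circ$, the symbol $\circ$ in cell $r$, and the symbol $\mathsf a'$ in cell $r+1$. None of these occurs for $\lambda=r$. The first is the case $\lambda=0$. The second occurs on every path with $1\le\lambda<r$, and the third on every path with $\lambda>r$.

(iii) It contains each check of round $\tau$, conditioned on the pattern $\hr\,\circ$ in cells $\tau,\tau+1$. We add checks that all contents start at zero. These act on cell $\tau+2$ in every round, on cell $\tau$ in the first $r$ rounds, and on the pocket in the first round.

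Number the words with $\lambda=r$ by $t=0,\dots,T-1$, where $T=O(rN_0)$. Let $\psi_0$ be the standard input with all strings equal to $w^*$, and let $\psi_t$ be the state of all qubits after $t$ moves. Our state is
\begin{equation}\label{history}
\ket\psi=T^{-1/2}\sum_t\ket t\ket{\psi_t}.
\end{equation}
Gates use the parity stretches only as controls. Every basis string in the support of $\psi$ therefore has the parities $w^*$ in its first block.

\begin{lemma}\label{gap}
The state $\psi$ is the unique zero-energy state, and the gap is $\Omega(s^2r^{-2}N_0^{-5})$.
\end{lemma}

\pf By Lemma~\ref{tests}, $\psi$ has zero energy. The illegal sector and the sectors of fixed $\lambda$ are invariant. The illegal sector and the sector $\lambda=0$ have energy at least one.

Take a unit vector of energy $E$ on a path of length $T'$. Undo the gates along the path and write it as $\sum_t\ket t\ket{\xi_t}$. The move terms give $\sum_t\|\xi_{t+1}-\xi_t\|^2\le2E$, so
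\begin{equation}\label{flat}
\|\xi_t-\xi_{t'}\|^2\le2T'E .
\end{equation}
If $\lambda\ne r$, some word is penalized and has $\|\xi_t\|^2\le E$. Then $1\le6T'^2E$, and $E=\Omega(N_0^{-4})$.

Now let $\lambda=r$. Let $K_1,\dots,K_L$, with $L=O(N_0)$, be the checks pulled back to time zero, and put $K=\sum_jK_j$. The checks on the input commute with each other, and their common kernel $\mathcal K$ is spanned by the standard inputs. All checks commute with the parities of the parity stretches. The compression of $K$ to $\mathcal K$ is therefore diagonal in the standard inputs.

For a standard input $v\ne\psi_0$, consider the first test with $\delta(\Pi,\id)\ne0$. It starts with a clean cart and anchor. The ordered product of the $\id-K_j$ over its checks (iii) thus leaves $v$ with norm at most $\sqrt{1-s}$. Telescoping gives $\sum_j\|K_jv\|\ge s/2$, and hence $\bra vK\ket v\ge s^2/(4L)$.

Decompose any vector as $\xi=z\psi_0+v+e$, with $v\in\mathcal K$ orthogonal to $\psi_0$ and $e\perp\mathcal K$. Then $\|e\|^2\le\bra\xi K\ket\xi$ and
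\begin{equation}
\frac{s^2}{4L}\|v\|^2\le\bra vK\ket v\le2\bra\xi K\ket\xi+2L\|e\|^2 .
\end{equation}
So the squared distance of $\xi$ from $\mathbb C\psi_0$ is $O(L^2s^{-2})\bra\xi K\ket\xi$.

Each check has $\|K_j\xi_t\|^2\le E$ at its own time $t$. By (\ref{flat}), $\bra{\xi_0}K\ket{\xi_0}\le6LTE$. Using (\ref{flat}) again, the squared distance of the whole vector from $\mathbb C\psi$ is $O(T^2L^3s^{-2}E)$. For a vector orthogonal to $\psi$ this distance is one. \epf

Every term acts within five consecutive sites. Group the sites in fours, so that $N=N_0/4$. Pad them to a common dimension $d$, penalizing the added levels, and divide $H$ by an absolute constant. This gives nearest-neighbour terms $0\le h_i\le\id$. For large $C_1$ the gap is at least $N^{-6}$. In the next two subsections ``site'' still refers to the ungrouped chain.

\subsection{Bond dimension}\label{bond}

\begin{lemma}\label{rank}
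The Schmidt rank of $\psi$ across every cut is at most $C_0Q$, for an absolute constant $C_0$.
\end{lemma}

\pf Fix a cut. We first bound the rank of a single $\psi_t$. When cart and anchors are zero, it is at most two. During a test, let $u$ be the number of queue slots left of the cut plus the number of code stretches of the current anchor lying entirely to its left. Then
\begin{equation}\label{slice}
\operatorname{rank}\psi_t=O\big(2^{\min(u,\,2r-u)}\big).
\end{equation}
To see this, note that at most one stretch is divided by the cut and at most one is partly processed. Expand $\psi_t$ in $O(1)$ bits: the pocket qubits, the logical values of these stretches, and their partial parities at the cut and at the cart. Each term is a product of parity states on intervals that avoid the cut, basis states, and a joint state of the queue and the remaining logical qubits of the anchor. The last factor has at most $u$ qubits on the left and $2r-u$ on the right.

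Next, call a move \emph{crossing} if its support lies on both sides of the cut. Crossing moves divide the times into intervals. Consecutive moves share a cell, so within an interval all moves are on one side. The part of (\ref{history}) from that interval is then a one-sided operator applied to its first term. Its rank is at most that of the first $\psi_t$.

The route crosses the cut $O(1)$ times. Each crossing produces crossing moves in $r+O(1)$ consecutive rounds, with $O(1)$ per round. It remains to sum the ranks over these rounds. There are three cases.

If the cart never straddles a second crossing in these rounds, $u$ changes monotonically by one per round, up to an additive $O(1)$. The bounds (\ref{slice}) then form two geometric series, with sum $O(2^r)$.

If it straddles two crossings, it is passing a turn. At any turn other than the far turn of a test, cart and anchors are zero, and the sum is $O(r)$.

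At the far turn of a test the whole anchor lies to the left. Let $h\le r+O(1)$ be the number of cells between the two crossings. Up to an additive $O(1)$, the number $2r-u$ of queue slots on the right rises by one per round to $h$, stays there for $r-h+O(1)$ rounds, and falls again. The sum is $O\big((|r-h|+1)2^h\big)=O(2^r)$. \epf

We now choose $r=\lfloor\log_2(D/C_0)\rfloor$. Then $\psi$ is a certifiable $D$-state. Since $Q=\Theta(D)$ and $p=O(n/D^2+1)$, its length is as stated in Theorem~\ref{red}.

\subsection{Computing the marginals}

We define states $\tilde\psi_t$ without using $w^*$. Outside the tests, let $\tilde\psi_t$ be the standard input with all strings zero. Within a test, evolve this input forwards from the start of the test if the last read is not yet complete. Otherwise evolve it backwards from the end of the test.

Any segment of the computation has $O(r)$ gates of bounded size at each site. It is therefore a matrix product operator of bond dimension $Q^{O(1)}$. It follows that $\tilde\psi_t$, and its image under any segment, can be computed as an MPS in time $\mathrm{poly}(N,\beta)$.

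\begin{lemma}\label{hide}
For every $t$ and every set $A$ of fewer than $\kappa$ sites, $\psi_t=Y\tilde\psi_t$ for a unitary $Y$ supported outside $A$.
\end{lemma}

\pf Choose one site outside $A$ in each parity stretch. Let $f$ be the string that has the corresponding bit of $w^*$ at each chosen site and zeros elsewhere. The flips $X^f$ turn the zero parities into the true ones.

Outside the tests, and before the first read of a test, $Y=X^f$ works. It also works after the last read. Indeed, the true computation ends the test with cart and anchor at zero, and no remaining gate involves a parity stretch.

At the other times, up to normalization,
\begin{equation}
\begin{aligned}
\tilde\psi_t&=\sum_z\ket z\otimes\big(GX_1^{\pi(z)}B_0\otimes\id\big)\ket{\bar\Phi},\\
\psi_t&=\sum_z\ket{z\oplus f}\otimes\big(GX_1^{\pi(z\oplus f)}B_*\otimes\id\big)\ket{\bar\Phi}.
\end{aligned}
\end{equation}
Here $z$ ranges over strings that are even on every parity stretch. The bit $\pi(z)$ is the parity of the sites covered so far by the current read, and is zero between reads. The unitaries $B_0$ and $B_*$ have accumulated on the queue and do not depend on $z$. The isometry $G$ accounts for a partly executed fixed circuit and for the current location of the qubits.

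Put $B=B_0^{-1}X_1^{\pi(f)}B_*$. Since $\pi$ is linear, $\psi_t$ is obtained from $\tilde\psi_t$ by applying $X^f$ and replacing $\bar\Phi$ with $(B\otimes\id)\bar\Phi$. This replacement is the logical unitary $B^T$ on the anchor, which can be implemented outside $A$. \epf

Let $S$ be a set of at most $4N^{0.49}$ sites. Its reduced state is a sum over pairs of times in (\ref{history}). A pair $t\le t'$ contributes only if the two words agree outside $S$. Every move of type 2 removes a symbol $\circ$ permanently. So only $O(|S|)$ such moves lie between $t$ and $t'$.

Consequently $\psi_{t'}=\Gamma\psi_t$, where the known segment $\Gamma$ acts on a set $I$ of $O(|S|+r)$ sites. For large $C_1$ we have $|S\cup I|<\kappa$. Lemma~\ref{hide} with $A=S\cup I$ gives
\begin{equation}
\tr_{S^c}\big[\ket{\psi_{t'}}\bra{\psi_t}\big]
=\tr_{S^c}\big[\Gamma\ket{\tilde\psi_t}\bra{\tilde\psi_t}\big].
\end{equation}
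The right side is a computable matrix product operator, and the clock contributes a known product operator. We sum the at most $T^2$ terms, including the adjoints for $t<t'$. The terms of $H$ are explicit as well. This proves Theorem~\ref{red}.

\subsection{The lower bounds}

Calabro \emph{et al.}~\cite{CIKP} proved that if 3-SAT with at most one solution has randomized algorithms of time $O(2^{\gamma n})$ for every $\gamma>0$, then so does 3-SAT. Under ETH there is thus a $\gamma>0$ for which unique solutions cannot be found in time $O(2^{\gamma n})$.

Suppose an algorithm as in Theorem~\ref{main}(b) exists. Run it on the state of Theorem~\ref{red}, simulating its requests. Sample a basis string from the output MPS and compute the parities of the first block. They equal $w^*$ with probability at least the fidelity. We test the result against the formula and repeat a constant number of times.

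We may assume $m=O(n^3)$. For fixed $D$ the total time is then
\begin{equation}
N^{O(1+cD^2)}=2^{O(c+D^{-2})n}\,\mathrm{poly}(n).
\end{equation}
For small $c$ and large $D_0$ this is $O(2^{\gamma n})$, a contradiction.

For (c), take $D=\max(D_0,\lceil\sqrt n\rceil)$, so that $N=\mathrm{poly}(n)$. The same procedure finds unique solutions in randomized polynomial time. By the theorem of Valiant and Vazirani \cite{VV}, this implies $\mathrm{NP}=\mathrm{RP}$.

\subsection{The matching algorithm}

Put $D'_0=1$ and $D'_i=\min(D,d^{N-i})$ for $i\ge1$. Every state of Schmidt rank at most $D$ is generated sequentially by isometries $A_i:\mathbb C^{D'_{i-1}}\to\mathbb C^d\otimes\mathbb C^{D'_i}$. Let $\omega_i$ be the state entering $A_i$, so that $\omega_1=1$ and $\omega_{i+1}=\tr_{\mathbb C^d}[A_i\omega_iA_i^\dagger]$. The marginal on sites $i,i+1$ depends only on $(\omega_i,A_i,A_{i+1})$.

Let the data $\sigma_i$ have accuracy $\epsilon$, and set $\zeta=\epsilon/(9N)$. Take $\zeta$-nets for the states in trace norm and for the isometries in operator norm. They give $(dD/\zeta)^{O(dD^2)}$ pairs $(\omega,A)$ per site. Join $(\omega,A)$ at site $i$ to $(\omega',A')$ at site $i+1$ if two conditions hold: $\omega'$ is within $4\zeta$ of $\tr_{\mathbb C^d}[A\omega A^\dagger]$, and the predicted marginal is within $\epsilon+5\zeta$ of $\sigma_i$.

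Rounding the true state gives a path through all $N$ layers, so graph search finds such a path. Output the MPS defined by its isometries. Channels contract the trace norm, so its actual bond states are within $4N\zeta$ of those on the path. Its marginals are therefore within $2\epsilon$ of the data and within $3\epsilon$ of the true ones. With $\epsilon=N^{-8}$, Eq.~(\ref{witness}) proves Theorem~\ref{main}(a).

\end{document}
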